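\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\tH}{\widetilde{\mathbf{H}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\zmin}{z_{\min}}
\newcommand{\zmax}{z_{\max}}
\newcommand{\amin}{a_{\min}}
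\newcommand{\amax}{a_{\max}}

\begin{document}

\title{Distributed Power Control in Arbitrarily Time-Varying Networks: The Exact Power--Backlog Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a static wireless network, the Foschini--Miljanic algorithm meets all rate targets at the least possible powers, using only local measurements. This paper determines what remains of that property when channels and demands vary arbitrarily with time. Suppose that some fixed power vector, chosen centrally and in hindsight, keeps every backlog at most $B$, with interference making up at most a fraction $\rho$ of each receiver's interference-plus-noise. We give a distributed algorithm under which every user's long-run power is within a factor $1+\eps$ of its entry in that vector, while no backlog ever exceeds $(B/\theta)\log(1/\eps)+O(1)$. Here $\theta>0$ solves $\rho(e^{\theta}-1)=\theta$. We also show that no deterministic asynchronous rule, run by all users on local information, improves this bound by more than an additive constant. The algorithm needs no messages between users, no common clock and no knowledge of the network's size. In multi-carrier MIMO networks with adaptive covariances, the same trade-off holds against allocations that are robust to the interferers' choice of precoder. Without such a restriction, no finite guarantee is possible.
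\end{abstract}

\section{Introduction}

Transmit power is both a private cost and a public nuisance: the energy that one device spends to meet its rate requirement raises the energy that its neighbors need to meet theirs. One of the basic facts of wireless networking is that this coupling can be resolved without a coordinator. If each link repeatedly sets its power to the level that its target requires, the network converges to the componentwise smallest feasible power vector. This was shown by Foschini and Miljanic \cite{FM93} and extended by Yates \cite{Yat95} to a large class of receivers; convergence rates are given in \cite{FJC12,DHK12}.

These results concern static channels. For stationary fading, Holliday et al.\ \cite{HBGG03} gave distributed algorithms that meet averaged quality of service (QoS) targets. Zhou et al.\ \cite{ZMM21} later used no-regret learning to obtain convergence to an optimal power vector in random environments. Stiakogiannakis, Mertikopoulos and Touati \cite{SMT15} removed all statistical assumptions. They considered multi-carrier multiple-input and multiple-output (MIMO) networks that evolve arbitrarily, and showed that matrix exponential learning (MXL) has no regret for a loss that combines power with a penalty for missing the rate target.

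The guarantee of \cite{SMT15} differs from the classical one in two ways. First, it is \emph{unilateral}: a user does well against the interference that it actually received, even if all users are driving each other to needlessly high powers. Whether such learning can be globally efficient in an interference channel is left open in \cite{SMT15}, even for a static medium. Second, it is \emph{soft}: rate deficits are priced, but are not guaranteed to stay bounded. One would like to have the full Foschini--Miljanic property, that is, hard QoS guarantees at globally minimal power, in an arbitrarily varying network.

Work on hard constraints has mostly treated a single decision maker. Mannor et al.\ \cite{MTY09} showed that a learner cannot in general compete with a benchmark that is only feasible on average. Later results therefore use benchmarks that are feasible over windows or in every round \cite{LDP19,SV24}. In network control, Andrews and Zhang \cite{AZ05} studied stability under adversarial channels. Neely \cite{Nee10} obtained excess cost $\eps$ with backlog $O(1/\eps)$ on arbitrary sample paths, against a lookahead benchmark, for a controller that sees the current network state. For stochastic fading, the power--delay trade-off of one link goes back to Berry and Gallager \cite{BG02}, and MIMO covariance design with unknown statistics is treated in \cite{YN17}. We know of no earlier result that bounds the queues of non-communicating, mutually interfering users at nearly minimal joint power under arbitrary variations.

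\subsection*{Summary of results and paper outline}

We compare the users with any fixed \emph{joint} allocation that keeps all backlogs at most $B$ and has interference load at most $\rho<1$. Let $D^{\ast}(\eps)$ be the smallest backlog that a local policy can guarantee at all times, while keeping each user's long-run power within a factor $1+\eps$ of its power in that allocation. Our main result is
\begin{equation}
\label{eq:main}
D^{\ast}(\eps)=\frac{B}{\theta}\log\frac1\eps+O(1),
\qquad\text{where } \rho\,(e^{\theta}-1)=\theta,\quad \theta>0 .
\end{equation}
Equivalently, the best excess power with buffers of size $D$ is $\Theta(e^{-\theta D/B})$. The constants do not depend on the number of users, and the exponent does not depend on the number of antennas or subcarriers.

When users control only their power levels, as in \cite{FM93,Yat95}, the benchmark is the globally optimal fixed power vector in hindsight. When they also control their covariances, we require the benchmark to remain feasible however the interferers shape their power. We show that some such requirement is unavoidable.

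The difficulty is that a user can keep its backlog logarithmic only by sometimes transmitting above its optimal power. Its neighbors cannot distinguish these excursions from a worse channel, and may answer with excursions of their own. Our algorithm prevents this from building up by tolerating large disturbances only if they are rare, with a separate budget for each size. Our lower bound shows that, with a smaller buffer, excursions can be relayed from user to user until some link suffers them permanently.

Section~\ref{sec:model} presents the model. Section~\ref{sec:algorithm} gives the algorithm and its guarantees, and Section~\ref{sec:limits} gives the converse results. All proofs are in the appendix.

\section{System Model and Problem Formulation}
\label{sec:model}

Consider $U$ point-to-point connections that share $K$ subcarriers, each with $M$ transmit and $N$ receive antennas, and let $d=KM$. Time is slotted. Connection $u$ is switched on at an arbitrary slot $t_u$ and is active from then on. In slot $t$ it chooses a \emph{profile} $\bQ_u(t)$, which is a block-diagonal positive semidefinite $d\times d$ covariance matrix, and it spends power $\tr\bQ_u(t)$.

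Let $\bH_{vu}(t)$ be the block-diagonal channel from transmitter $v$ to receiver $u$, and let $\bSig_u(t)\succ0$ be the block-diagonal noise covariance. The interference covariance at receiver $u$ is
\[
\bZ_u(\bQ_{-u};t)=\sum\nolimits_{v\neq u}\bH_{vu}(t)\,\bQ_v\,\bH_{vu}^{\dag}(t),
\]
where the sum runs over active connections. With interference treated as noise, the rate in nats is
\begin{equation}
R_u(\bQ_u,\bQ_{-u};t)=\log\det\big(\bI+\tH_u\bQ_u\tH_u^{\dag}\big),
\qquad
\tH_u=\bW_u^{-1/2}\bH_{uu},\quad \bW_u=\bSig_u+\bZ_u .
\end{equation}
Classical power control is the case of \emph{fixed precoders}, where $\bQ_u=p_u\bS_u$ for a given unit-trace matrix $\bS_u$. This includes all single-antenna, single-carrier networks. We cover it by regarding the scalar $p_u$ as the profile and setting $d=1$.

In each slot, connection $u$ has a rate demand $a_u(t)\in[\amin,\amax]$, where $\amin>0$. Unserved demand is queued, so the \emph{backlog} starts from $0$ and evolves as
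\begin{equation}
b_u(t)=\big[b_u(t-1)+a_u(t)-R_u(\bQ_u(t),\bQ_{-u}(t);t)\big]_{+}.
\end{equation}
Channels, noise and demands are arbitrary sequences. All our guarantees hold on each sample path, so the sequences may also react to the users' choices.

A \emph{local policy} is a deterministic rule, the same for all connections, that computes $\bQ_u(t)$ from the list of the connection's own past observations $(\bH_{uu}(s),\bW_u(s),a_u(s))$, $t_u\le s<t$. In particular, a user does not know its current channel, the number of users, or when the others were switched on. The algorithms of \cite{FM93,SMT15} are of this kind.

To define the benchmark, fix $B>0$, $\rho\in(0,1)$ and a power range $0<P_0<P_1$.

\begin{definition}
Let $(\bQ_u^{\ast})_u$ be fixed profiles with powers $p_u^{\ast}=\tr\bQ_u^{\ast}\in[P_0,P_1]$, and let $\cX_{-u}=\{\bQ_{-u}:\tr\bQ_v\le p_v^{\ast}\text{ for all }v\neq u\}$. The profiles form a \emph{reference allocation} if the following hold for every $u$.
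\begin{itemize}
\item[(A1)] \emph{Backlog at most $B$.} For every interval $\cI$ of active slots,
\[
\sum\nolimits_{t\in\cI}\Big[a_u(t)-\min_{\bQ_{-u}\in\cX_{-u}}R_u(\bQ_u^{\ast},\bQ_{-u};t)\Big]\le B .
\]
\item[(A2)] \emph{Load at most $\rho$.} For every active slot $t$ and every $\bQ_{-u}\in\cX_{-u}$,
\[
\bZ_u(\bQ_{-u};t)\preceq\rho\,\big[\bSig_u(t)+\bZ_u(\bQ_{-u};t)\big].
\]
\end{itemize}
A local policy \emph{achieves} $(\eps,D)$ if, in every network, for every reference allocation of that network and every $u$,
\begin{equation}
\label{eq:goal}
\sup_t b_u(t)\le D,
\qquad
\limsup_{T\to\infty}\frac1T\sum_{t=t_u}^{t_u+T-1}\tr\bQ_u(t)\le(1+\eps)\,p_u^{\ast}.
\end{equation}
We write $D^{\ast}(\eps)$ for the infimum of all $D$ such that some local policy achieves $(\eps,D)$.
\end{definition}

\begin{remark}
With fixed precoders, the minimum in (A1) is attained at $p_{-u}^{\ast}$. Thus (A1) says exactly that the constant vector $p^{\ast}$ keeps all backlogs at most $B$, a burstiness condition in the sense of Cruz \cite{Cru91}. The set of reference vectors is then compact and closed under componentwise minima, so it has a least element whenever it is nonempty. Requirement \eqref{eq:goal} compares all users simultaneously with this global optimum. In a static network with constant demands, the least element is the Foschini--Miljanic point, provided that this point lies in the power range.
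\end{remark}

\begin{remark}
Condition (A2) says that the rise over thermal at the reference powers is at most $1/(1-\rho)$. It holds for some $\rho<1$ whenever the interference-to-noise ratios are bounded. It concerns only the reference powers, and we assume nothing about the powers that the users actually choose.
\end{remark}

\section{Network-Wide Power Control via Anchored Exponential Learning}
\label{sec:algorithm}

In this section we describe the policy of one connection, and drop the index $u$. After slot $t$, the user knows its \emph{deficit function}
\[
f_t(\bQ)=a(t)-\log\det\big(\bI+\tH(t)\,\bQ\,\tH^{\dag}(t)\big),
\]
which is convex and nonincreasing in $\bQ$. We say that $\bQ$ \emph{passes} on an interval $\cI$ if $\sum_{t\in\cI'}f_t(\bQ)\le B$ for every subinterval $\cI'\subseteq\cI$. Otherwise $\bQ$ \emph{fails} on $\cI$. If $\bQ$ passes, so does every $\bQ'\succeq\bQ$.

\subsection{Learning a profile from failures}

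Suppose that $c\bX$ fails on $\cI$ for some profile $\bX$ and some $c\ge1$, and let $\cI'$ be a subinterval that shows this. The associated \emph{cut} $\bG$ is the positive semidefinite matrix $-\sum_{t\in\cI'}\nabla f_t(c\bX)$, scaled to have spectral norm $1$. We call the cut \emph{valid} for a profile $\bQ^{\circ}$ if $\tr(\bG\bQ^{\circ})\ge\tr(\bG\bX)$. By convexity of $\sum_{t\in\cI'}f_t$,
\begin{equation}
\label{eq:valid}
c\bQ^{\circ}\text{ passes on }\cI\quad\Longrightarrow\quad\text{the cut is valid for }\bQ^{\circ}.
\end{equation}
(The gradient sum can vanish only if no profile passes on $\cI$; we then set $\bG=\bI$.)

Cuts are processed by a routine $\textsc{Search}(\delta)$, $0<\delta\le1$. It uses the matrix exponential update of \cite{TRW05,SMT15} in the mistake-driven manner of Littlestone's Winnow \cite{Lit88}. Its state is a power level $P$, a Hermitian matrix $\bY$ and a counter $\Omega$, initially $(P_0,\mathbf 0,0)$, and it proposes the profile
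\begin{equation}
\label{eq:proposal}
\bX=P\left(\frac{\exp\bY}{\tr\exp\bY}+\frac{\delta}{d}\,\bI\right).
\end{equation}
Let $\eta=\delta/(2d)$ and $\Omega_\delta=(1+\log d)/\eta^2$. When it receives a cut $\bG$ with a weight $w\in(0,1]$, the routine adds $\eta w\bG$ to $\bY$ and $w$ to $\Omega$. If $\Omega$ now exceeds $\Omega_\delta$, it multiplies $P$ by $1+\delta$ and resets $\bY$ and $\Omega$ to zero.

\subsection{Controlling the backlog}

The user divides its time into \emph{frames}. A frame starts with an empty queue and ends with the first slot after which the queue is empty again. Counting slots from the user's own activation, \emph{epoch} $k\ge0$ consists of the frames that start in slots $2^k,\dots,2^{k+1}-1$.

During a frame, the user holds a fixed profile $\bX$, called the \emph{anchor}. If the frame so far would have required $(1+z)\bX$, it transmits $(1+\beta z)\bX$ for a constant $\beta>1$. A larger $\beta$ gives a shorter queue. On the other hand, an excess $\beta z$ can raise a neighbor's requirement by $\rho\beta z$, so we keep $\beta$ just below $1/\rho$. Given $\eps\in(0,1/e]$ and $\theta$ as in \eqref{eq:main}, we set
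\begin{equation}
\label{eq:params}
\begin{gathered}
\frac1\vartheta=\frac1\theta+\frac1{\log(1/\eps)},\qquad
\beta=\frac{e^{\vartheta}-1}{\vartheta},\qquad
\zmax=\frac{1-\rho}{8\beta},\qquad
\zmin=\eps\zmax,\\
\delta_1=\frac{(1-\rho)\eps}{40},\qquad
\delta_2=\frac{(1-\rho)^2}{200},\qquad
J=\left\lceil\frac{\log\zmin}{\log(\beta\rho)}\right\rceil,\qquad
\xi_j=\zmin^{\,j/J}\quad(0\le j\le J).
\end{gathered}
\end{equation}
Since $\vartheta<\theta$, we have $1<\beta<1/\rho$. The thresholds $1=\xi_0>\dots>\xi_J=\zmin$ grade the frames by how far the anchor fell short. The full policy is Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\DontPrintSemicolon
\ForEach{frame}{
  let $k$ be its epoch; if the frame is the first of the epoch, restart the anchor routine $\textsc{Search}(\delta_1)$\;
  $\bX\leftarrow$ the proposal of the anchor routine;\quad $z\leftarrow\zmin$\;
  \tcc{Tracking phase}
  \While{the frame is not over and $z\le\zmax$}{
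    transmit $(1+\beta z)\bX$ for one slot\;
    $z\leftarrow\inf\{y\ge\zmin:(1+y)\bX\text{ passes on the frame so far}\}$\;
  }
  \tcc{Recovery phase}
  start a separate routine $\textsc{Search}(\delta_2)$\;
  \While{the frame is not over}{
    begin a \emph{trial} with the proposal $\bX'$ of that routine\;
    transmit $(1+\delta_2)\bX'$ until the frame is over or $\bX'$ fails on the slots of this trial\;
    if $\bX'$ failed, give the cut to that routine with weight $1$\;
  }
  \tcc{Anchor update}
  the \emph{class} of the frame is the least $j$ such that $(1+\xi_j)\bX$ fails on it, or $J+1$ if there is none\;
  if the class is $j\le J$, give the cut of $(1+\xi_j)\bX$ to the anchor routine with weight $2^{-kj/(J+1)}$\;
}
\caption{Anchored matrix exponential learning}
\label{alg:main}
\end{algorithm}

Our first result is the following.

\begin{theorem}
\label{thm:upper}
Suppose that all connections run Algorithm~\ref{alg:main}. Then, for every reference allocation and every connection $u$:
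\begin{itemize}
\item[(i)] in every slot,
\[
b_u(t)\le\frac B\theta\log\frac1\eps+C\,(B+\amax),
\qquad
C=O\!\left(\frac{d^2(1+\log d)}{(1-\rho)^{6}}\log\frac{2P_1}{P_0}\right);
\]
\item[(ii)] in every slot, $\tr\bQ_u(t)\le2p_u^{\ast}$;
\item[(iii)] in all but $o(T)$ of the first $T$ slots, $\tr\bQ_u(t)\le(1+\eps)p_u^{\ast}$.
\end{itemize}
The constant implicit in (i) is absolute. In particular, $D^{\ast}(\eps)\le(B/\theta)\log(1/\eps)+O(1)$.
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{app:prelim}--\ref{app:power}.
\end{IEEEproof}

\begin{remark}
The algorithm uses only $B$, $\rho$, $P_0$, $\eps$, and the user's own past demands and effective channels. No bound on the direct channel gains is needed.
\end{remark}

\begin{remark}
The theorem also contains a unilateral guarantee. A connection can be viewed as a network with one link whose noise is the realized $\bW_u(t)$. Hence (i)--(iii) also hold with $p_u^{\ast}$ replaced by the power of any fixed profile in the power range that passes on all slots against the realized interference. This is a hard-constraint counterpart of the no-regret property in \cite{SMT15}.
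\end{remark}

\begin{remark}
The growth of the buffer as $\eps\to0$ is caused by interference. An isolated link satisfies (A2) for every $\rho$. Taking $\rho=\eps$ gives $\theta\ge\log(1/\eps)$, so (i) becomes a bound independent of $\eps$.
\end{remark}

\section{Fundamental Limits of Local Power Control}
\label{sec:limits}

We now show that the backlog of Algorithm~\ref{alg:main} cannot be improved by more than an additive constant.

\begin{theorem}
\label{thm:lower}
For all $K,M,N\ge1$, every local policy that achieves $(\eps,D)$ satisfies
\[
D\ge\frac B\theta\log\frac1\eps-C',
\]
where $C'$ depends only on $B$, $\rho$, $\amin$ and $P_1/P_0$. Consequently \eqref{eq:main} holds, and no local policy combines bounded backlog with exactly optimal long-run power.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
The proof uses $O(\eps^{-3})$ scalar links with a constant rate target, and each receiver hears at most one interferer at a time. The bound therefore applies to classical power control.
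\end{remark}

\begin{remark}
Although the model contains no randomness, $\theta$ coincides with the decay exponent of the workload of an $M/D/1$ queue with unit service time and load $\rho$. For a rise over thermal of about $3$, $6$ and $10$~dB ($\rho=0.5$, $0.75$, $0.9$), we have $\theta\approx1.256$, $0.550$ and $0.207$. Asymptotically, each tenfold reduction of $\eps$ then costs about $1.8B$, $4.2B$ and $11.1B$ of extra buffer.
\end{remark}

Two features of Theorem~\ref{thm:upper} may look like artifacts: the exceptional slots in (iii), and the worst case over precoders in the benchmark. Neither can be removed.

\begin{proposition}
\label{prop:necessary}
\leavevmode
\begin{itemize}
\item[(a)] If a local policy achieves $(\eps,D)$ and guarantees $\tr\bQ_u(t)\le(1+\eps)p_u^{\ast}$ in every slot, then $D=\Omega(B/\eps)$ as $\eps\to0$. This holds even for an isolated link.
\item[(b)] Let $KM\ge2$, with covariances chosen freely. Fix any local policy and any $D,A<\infty$. There is a static network in which a fixed joint allocation, with all powers equal to $P_0$, meets every demand in every slot without interference, while under the policy some backlog exceeds $D$ or some long-run power exceeds $AP_0$.
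\end{itemize}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:necessary}.
\end{IEEEproof}

\section{Conclusions}

We have shown that the global optimality of distributed power control survives arbitrary variations of the channels and demands, with a hard bound on every queue. The cost is a buffer of $(B/\theta)\log(1/\eps)+O(1)$ for a relative power excess $\eps$, and every local policy must pay it. When users also choose their covariances, the joint optimum is out of reach, but the same law holds against the precoder-robust benchmark.

The result is asymptotic. The additive constant in Theorem~\ref{thm:upper} is large, and our bound on the transient in (iii), given in Appendix~\ref{app:power}, is quasi-polynomial in $1/\eps$. We have assumed exact knowledge of past channels and have not evaluated the algorithm numerically. The converse covers deterministic policies without identities or a common clock, in networks of unknown size. We do not know whether randomization or synchronization can improve the exponent.

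\appendix[Technical Proofs]

In Appendices~\ref{app:prelim}--\ref{app:power} we fix a network and a reference allocation. We first prove the peak power bound, then bound the backlog and the frame length, and finally show that the anchors contract towards the reference powers. Throughout, we write
\[
\Phi(\Gamma)=1-\rho+\rho\Gamma .
\]

\subsection{Preliminaries and the peak power bound}
\label{app:prelim}

The first lemma is a form of the weighted maximum norm contraction that underlies static power control \cite{Yat95,FJC12}.

\begin{lemma}
\label{lem:contract}
Let $\Gamma\ge1$. If $\tr\bQ_v(t)\le\Gamma p_v^{\ast}$ for all $v\neq u$ and all $t$ in an interval $\cI$, then $\Phi(\Gamma)\bQ_u^{\ast}$ passes on $\cI$ for connection $u$.
\end{lemma}

\begin{IEEEproof}
Let $t\in\cI$ and $\bZ=\bZ_u(\bQ_{-u}(t)/\Gamma;t)$. Since $\bQ_{-u}(t)/\Gamma\in\cX_{-u}$, condition (A2) gives
\[
\bW_u(t)=(\bSig_u+\bZ)+(\Gamma-1)\bZ\preceq\Phi(\Gamma)(\bSig_u+\bZ).
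\]
Hence $R_u(\Phi(\Gamma)\bQ_u^{\ast},\bQ_{-u}(t);t)\ge R_u(\bQ_u^{\ast},\bQ_{-u}(t)/\Gamma;t)$, and (A1) applies.
\end{IEEEproof}

\begin{lemma}
\label{lem:search}
Let $\bQ^{\circ}$ be a profile with $p^{\circ}=\tr\bQ^{\circ}\ge P_0$. Suppose that, among the cuts received so far by $\textsc{Search}(\delta)$, those not valid for $\bQ^{\circ}$ have total weight at most $1$. Then every proposal so far, including the current one, has trace at most $(1+\delta)^2p^{\circ}$. Moreover, the total weight received is at most $(\Omega_\delta+1)\big(2+\log_{1+\delta}(p^{\circ}/P_0)\big)$.
\end{lemma}

\begin{IEEEproof}
Let $P$ be the first level with $P\ge p^{\circ}$, so that $P\le(1+\delta)p^{\circ}$. A proposal at level $P$ has trace $(1+\delta)P$, and each level receives weight at most $\Omega_\delta+1$. It thus suffices to show that level $P$ is never left.

Let $(\bG_i,w_i)$ be the cuts received at this level, with total weight $\Omega$. Let $\bS_i$ be the value of $\exp\bY/\tr\exp\bY$ when cut $i$ arrives, and let $\bS^{\circ}=\bQ^{\circ}/p^{\circ}$. For a valid cut, \eqref{eq:proposal} and $\tr\bG_i\ge1$ give $\tr[\bG_i(\bS^{\circ}-\bS_i)]\ge\delta/d=2\eta$. For any cut, this quantity is at least $-1\ge2\eta-2$. Therefore
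\[
\sum\nolimits_i w_i\tr[\bG_i(\bS^{\circ}-\bS_i)]\ge2\eta\Omega-2 .
\]
By the Golden--Thompson inequality and $e^x\le1+x+x^2$ on $[0,1]$, cut $i$ increases $\log\tr\exp\bY$ by at most $\eta w_i\tr(\bG_i\bS_i)+\eta^2w_i$. This potential starts at $\log d$ and is always at least $\tr(\bY\bS^{\circ})$. So the same sum is at most $\eta^{-1}\log d+\eta\Omega$. Combining the two bounds gives $\Omega\le2/\eta+\eta^{-2}\log d\le\Omega_\delta$.
\end{IEEEproof}

For $i=1,2$, let $C_i=(\Omega_{\delta_i}+1)\big(2+\log_{1+\delta_i}(2P_1/P_0)\big)$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}(ii)]
We use induction on $t$. Suppose that the bound holds for all connections before slot $t$. By Lemma~\ref{lem:contract} with $\Gamma=2$, the profile $\bQ^{\circ}=(1+\rho)\bQ_u^{\ast}$ passes on all earlier slots. By \eqref{eq:valid}, every cut that $u$ has generated is valid for $\bQ^{\circ}$. Each of $\delta_1$, $\delta_2$ and $\beta\zmax$ is at most $(1-\rho)/8$. Hence, in either phase, Lemma~\ref{lem:search} gives
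\[
\tr\bQ_u(t)\le\Big(1+\frac{1-\rho}{8}\Big)^3(1+\rho)p_u^{\ast}
\le\Big(1+\frac{1-\rho}{2}\Big)(1+\rho)p_u^{\ast}\le2p_u^{\ast}.
\]
This completes the induction.
\end{IEEEproof}

The argument also establishes three facts that we use below.
\begin{itemize}
\item[(F1)] The profile $(1+\rho)\bQ_u^{\ast}$ passes on every interval, and every anchor of $u$ has trace at most $2p_u^{\ast}$.
\item[(F2)] In each epoch, the anchor routine receives total weight at most $C_1$.
\item[(F3)] Each recovery phase has at most $C_2+1$ trials.
\end{itemize}

\subsection{Backlog and frame length}
\label{app:backlog}

The offset $\beta z$ is the mean of the log-uniform distribution on $[z,e^{\vartheta}z]$, a distribution familiar from randomized doubling strategies in online algorithms \cite{CK06}. This lets us write the tracking phase as an average of constant profiles, each of which is used on a single interval of time.

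\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}(i)]
Fix a frame with anchor $\bX$, number its slots $1,2,\dots$, and let slot $m$ belong to its tracking phase. Let $z(t)$ be the value of $z$ used in slot $t$, so that $\zmin=z(1)\le\dots\le z(m)\le\zmax$. Put $\sigma=e^{\vartheta}$, $F_t(y)=f_t((1+y)\bX)$ and $F_0=0$. Let $\tau(y)$ be the last $t\le m$ with $z(t)\le y$, or $0$ if there is none. By Jensen's inequality,
\[
f_t(\bQ(t))=F_t(\beta z(t))\le\frac1\vartheta\int_{z(t)}^{\sigma z(t)}F_t(y)\,\frac{dy}{y}.
\]
Summing over $t$, we get
\begin{equation}
\label{eq:avg}
\sum_{t=1}^m f_t(\bQ(t))\le\frac1\vartheta\int_{\zmin}^{\sigma\zmax}E(y)\,\frac{dy}{y},
\qquad
E(y)=\sum_{\tau(y/\sigma)<t\le\tau(y)}F_t(y).
\end{equation}

Write $F^+=\max\{F,0\}$. We claim that, for $y\ge\zmin$,
\begin{equation}
\label{eq:E}
E(y)\le B+F^+_{\tau(y)}(y)-F^+_{\tau(y/\sigma)}(y).
\end{equation}
This is clear if $\tau(y/\sigma)=\tau(y)$. Otherwise, note that $(1+y)\bX$ passes on slots $1,\dots,\tau(y)-1$, because $y\ge z(\tau(y))$. So the sum of $F_t(y)$ over $\tau(y/\sigma)<t<\tau(y)$ is at most $B$, and it remains at most $B$ when the term $t=\tau(y/\sigma)$ is added. It is therefore at most $B-F^+_{\tau(y/\sigma)}(y)$, and \eqref{eq:E} follows.

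We integrate \eqref{eq:E}, substitute $y\mapsto\sigma y$ in its last term, and use $F_t^+\le\amax$ on $[\zmax,\sigma\zmax]$. This gives
\[
\int_{\zmin}^{\sigma\zmax}E(y)\frac{dy}{y}
\le B\log\frac{\sigma}{\eps}+\vartheta\amax
+\int_{\zmin}^{\zmax}\big[F^+_{\tau(y)}(y)-F^+_{\tau(y)}(\sigma y)\big]\frac{dy}{y}.
\]
The bracket vanishes unless the rate $r$ of $(1+y)\bX$ in slot $\tau(y)$ is below $\amax$. The rate is concave and vanishes at $\mathbf 0$, so the rate of $(1+\sigma y)\bX$ is at most $r(1+\sigma y)/(1+y)$. Hence the bracket is at most $\amax(\sigma-1)y$, and the last integral is at most $\amax\vartheta\beta\zmax\le\vartheta\amax$. By \eqref{eq:avg} and \eqref{eq:params}, the backlog during the tracking phase is at most
\[
\frac B\vartheta\log\frac1\eps+B+2\amax=\frac B\theta\log\frac1\eps+2(B+\amax).
\]

In a trial, $\bX'$ passes on all slots except possibly the last. So at no point has a trial raised the backlog by more than $B+\amax$. By (F3), the backlog never exceeds
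\begin{equation}
\label{eq:D}
D=\frac B\theta\log\frac1\eps+(C_2+3)(B+\amax),
\end{equation}
and $C=C_2+3$ has the stated order.
\end{IEEEproof}

\begin{lemma}
\label{lem:length}
Every frame has at most $L$ slots, where $L$ depends only on $\eps,B,\rho,d,\amin,\amax$ and $P_1/P_0$, and is polynomially bounded in $1/\eps$.
\end{lemma}

\begin{IEEEproof}
Let $\cI$ be an interval within a frame that does not contain the frame's last slot. Suppose that some $\bQ$ passes on $\cI$, and that $\bQ(t)\succeq(1+\delta)\bQ$ on $\cI$, with $0<\delta\le1$. Let $\ell_0=\lceil(B+1)/\amin\rceil$. We claim that
\begin{equation}
\label{eq:drain}
|\cI|\le\ell_0\big(1+4(B+D)/\delta\big).
\end{equation}
Consider $\ell_0$ consecutive slots of $\cI$, and let $s_1,s_2,\dots$ be the eigenvalues of $\tH(t)\bQ\tH^{\dag}(t)$ over all these slots. Since $\bQ$ passes, $\sum_i\log(1+s_i)\ge1$. Scaling $\bQ$ by $1+\delta$ raises the total rate by
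\[
\sum_i\log\Big(1+\frac{\delta s_i}{1+s_i}\Big)\ge\frac\delta2\sum_i\frac{s_i}{1+s_i}
\ge\frac\delta2\Big(1-\prod_i\frac1{1+s_i}\Big)\ge\frac\delta4 .
\]
Thus $\sum_{t\in\cI}f_t(\bQ(t))\le B-(\delta/4)\lfloor|\cI|/\ell_0\rfloor$. The left side is the change in backlog over $\cI$, so it is at least $-D$. This proves \eqref{eq:drain}.

With $\bQ=\bX'$ and $\delta=\delta_2$, the claim applies to any initial part of a trial with its last slot removed. By (F3), this bounds the length of the recovery phase.

For the tracking phase, let $\omega=(\beta-1)\zmin/2$. Split the phase into at most $1+1/\omega$ stretches on which $z(t)\in[y,y+\omega)$, where $y\in\{\zmin,\zmin+\omega,\dots\}$ and $y\le\zmax$. On any initial part of a stretch with its last slot removed, $\bQ=(1+y+\omega)\bX$ passes. Also $\bQ(t)\succeq(1+y+2\omega)\bX\succeq(1+\omega/2)\bQ$, because $1+y+\omega\le2$. So \eqref{eq:drain} applies with $\delta=\omega/2$.
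\end{IEEEproof}

\subsection{Convergence to the reference powers}
\label{app:power}

\begin{lemma}
\label{lem:class}
Let $1\le j\le J+1$.
\begin{itemize}
\item[(a)] In a frame of class at least $j$ with anchor $\bX$, every slot has $\tr\bQ(t)\le(1+\beta\xi_{j-1})\tr\bX$.
\item[(b)] In epoch $k$, a connection has at most $C_12^{k(j-1)/(J+1)}$ frames of class less than $j$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
From $1/\rho=(e^\theta-1)/\theta\le e^\theta$ we get $\theta\ge\log(1/\rho)\ge1-\rho$. Hence $\vartheta\ge(1-\rho)/2$ and $\beta\ge1+(1-\rho)/4$. It follows that $(\beta-1)\zmax\ge(1-\rho)^2/40$. Since $\zmax\le1/8$, every $z\ge\zmax$ satisfies
\begin{equation}
\label{eq:ratio}
\frac{1+\beta z}{1+z}\ge\frac{1+\beta\zmax}{1+\zmax}\ge1+\frac{(1-\rho)^2}{45}\ge(1+\delta_2)^3 .
\end{equation}

In case (a), the profile $\bQ^{\circ}=(1+\xi_{j-1})\bX$ passes on the frame. So $z\le\xi_{j-1}$ throughout, which settles the tracking phase. If the frame has a recovery slot, then $\xi_{j-1}>\zmax$. All recovery cuts are valid for $\bQ^{\circ}$ by \eqref{eq:valid}, so Lemma~\ref{lem:search} gives $\tr\bQ(t)\le(1+\delta_2)^3\tr\bQ^{\circ}$. Now apply \eqref{eq:ratio}.

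Part (b) follows from (F2), since each such frame contributes weight at least $2^{-k(j-1)/(J+1)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}(iii)]
Let $\Lambda_k$ be the least number $\Lambda\ge1$ such that, for every $u$, all anchors used by $u$ in epochs $k,k+1,\dots$ have trace at most $\Lambda p_u^{\ast}$. The sequence is nonincreasing, and $\Lambda_k\le2$ by (F1). Let $\Delta=\max_{u,v}|t_u-t_v|$, and let $k_0$ be the least integer such that
\[
2^{k_0-1}\ge\Delta+L
\qquad\text{and}\qquad
2^{k_0/(J+1)}\ge6JULC_1 .
\]
Fix $u$ and $k\ge k_0$. By Lemma~\ref{lem:length}, a frame of another connection that overlaps epoch $k$ of $u$ belongs to that connection's epoch $k-1$, $k$ or $k+1$. Put
\[
\Lambda=\Lambda_{k-1},\qquad\mu=\frac{1+\rho}{2},\qquad\Lambda'=1+\mu(\Lambda-1),\qquad\bQ^{\circ}=\Lambda'\bQ_u^{\ast}.
\]
We bound the weight of the anchor cuts of $u$ in epoch $k$ that are not valid for $\bQ^{\circ}$.

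A cut from a frame of class $0$ is always valid, because $(1+\xi_0)\bQ^{\circ}=2\bQ^{\circ}$ passes by (F1).

Next, consider a frame of class $j\in\{1,\dots,J\}$ that overlaps no frame of class less than $j$ of another connection. By Lemma~\ref{lem:class}(a), every $v\neq u$ uses power at most $\Gamma p_v^{\ast}$ during this frame, where $\Gamma=\Lambda(1+\beta\xi_{j-1})$. The choice of $J$ gives $\rho\beta\xi_{j-1}\le\xi_j$. Also $\rho+\xi_j\le\mu(1+\xi_j)$, because $\xi_j\le1$. Therefore
\[
\Phi(\Gamma)\le1+\rho(\Lambda-1)+\xi_j\Lambda
=1+\xi_j+(\rho+\xi_j)(\Lambda-1)\le(1+\xi_j)\Lambda'.
\]
By Lemma~\ref{lem:contract}, $(1+\xi_j)\bQ^{\circ}$ passes on the frame. So the cut is valid by \eqref{eq:valid}.

Finally, a frame of another connection overlaps at most $L$ frames of $u$. By Lemma~\ref{lem:class}(b), the cuts that are not valid have total weight at most
\[
\sum_{j=1}^{J}2^{-kj/(J+1)}\cdot3ULC_1\,2^{(k+1)(j-1)/(J+1)}
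\le6JULC_1\,2^{-k/(J+1)}\le1 .
\]

Lemma~\ref{lem:search} now shows that all anchors of $u$ in epoch $k$ have trace at most $(1+\delta_1)^2\Lambda'p_u^{\ast}\le(\Lambda'+5\delta_1)p_u^{\ast}$. This holds for all $u$ and all $k\ge k_0$, and $(\Lambda_k)$ is nonincreasing. Hence
\[
\Lambda_k-1\le\mu(\Lambda_{k-1}-1)+5\delta_1\qquad(k\ge k_0).
\]
Since $5\delta_1/(1-\mu)=\eps/4$, we get $\Lambda_k\le1+\eps/2$ for all $k\ge k_1=k_0+\lceil\log(4/\eps)/\log(1/\mu)\rceil$.

In these epochs, Lemma~\ref{lem:class}(a) shows that a frame of class $J+1$ uses power at most $(1+\eps/8)(1+\eps/2)p_u^{\ast}\le(1+\eps)p_u^{\ast}$. We count the other frames by Lemma~\ref{lem:class}(b) with $j=J+1$, and sum over $k\le\log_2T$. The number of exceptional slots among the first $T$ is then at most
\[
2^{k_1}+L+4LC_1T^{J/(J+1)}=o(T).
\]
Together with (ii), this gives the power requirement in \eqref{eq:goal}.
\end{IEEEproof}

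For fixed model parameters, $J=O(\log^2(1/\eps))$. The fraction of exceptional slots thus falls below $\eps$ after $(1+\Delta)(U/\eps)^{O(\log^2(1/\eps))}$ slots.

\subsection{The lower bound}
\label{app:lower}

Rescale power so that $P_0=1$. Let all demands equal $a=\amin$, and put $\gamma=e^a-1$ and $\kappa=1-e^{-a}$. We use channel matrices whose only nonzero entry is the $(1,1)$ entry. Only $p(t)=[\bQ(t)]_{11}\le\tr\bQ(t)$ then matters, and reference profiles place all their power in this entry. Noise covariances are diagonal, with all other diagonal entries equal to $1$.

We say that a link has \emph{need} $\nu$ in a slot if it observes $\bW=\bI$ and a direct channel entry $\sqrt{\gamma/\nu}$. Its deficit at power $p$ is then
\[
f(p,\nu)=a-\log(1+\gamma p/\nu)=-\log\big(1-\kappa(\nu-p)/\nu\big).
\]
From $x\le-\log(1-x)\le x/(1-x)$, we obtain
\begin{equation}
\label{eq:fbounds}
f(p,\nu)\ge\kappa\,\frac{\nu-p}{\nu}\quad(p\ge0),
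\qquad
f(p,\nu)\le\kappa\,[\nu-p]_+\quad(p\ge1).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
In this proof, let
\[
\sigma=e^{\theta},\qquad\psi=\sigma\theta-\sigma+1>0,\qquad c=\frac{B}{\kappa\psi},\qquad
z_m=\frac cm,\qquad\nu_m=1+\frac{\sigma c}{m+1}.
\]
The equation for $\theta$ says that $\sigma-1/\rho=\psi/\theta$. Fix an integer $m_0$ such that $1+\sigma c/m_0$ and $1+1/m_0$ are both at most $\sqrt{P_1}$. Let $m_1=\lceil c/\eps\rceil-1$ and $h=1/m_1$, so that $z_{m_1}>\eps$. We may assume that $m_1\ge m_0$, since larger values of $\eps$ can be absorbed in $C'$. Fix a local policy that achieves $(\eps,D)$.

\emph{Step 1: a small buffer forces excursions.}
We present an isolated link with an infinite sequence of \emph{tests}. A test opens with a \emph{reset} slot, whose need $\nu<1$ is so small that $f(1,\nu)\le-B$. It continues with slots of needs $\nu_{m_1},\nu_{m_1-1},\dots,\nu_{m_0}$. It stops after the first of these slots, say the one with need $\nu_m$, in which the policy's power satisfies
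\begin{equation}
\label{eq:excursion}
p\ge(1+h)(1+z_m/\rho).
\end{equation}
If there is no such slot, it stops after $\nu_{m_0}$. All needs are at most $P_1$, so this link has a reference allocation, and its backlog is at most $D$.

Suppose that \eqref{eq:excursion} never occurs in some test. By \eqref{eq:fbounds}, the deficit in the slot with need $\nu_m$ is at least
\[
\frac{\kappa}{\nu_m}\left[\frac{c\,(\sigma-1/\rho)}{m}-\frac{\sigma c}{m(m+1)}-h\Big(1+\frac{z_m}{\rho}\Big)\right]
\ge\frac{B}{\theta m}-O\big(m^{-2}+h\big).
\]
Summing over $m_0\le m\le m_1$ gives $D\ge(B/\theta)\log m_1-O(1)$, which is the desired bound. We therefore assume that every test stops because of \eqref{eq:excursion}, and derive a contradiction.

Let $\nu(t)$ and $p(t)$, $t\ge1$, be the resulting needs and powers. Let $s(t)$ be the last slot of the test that contains $t$, and let $\zeta(t)=z_m$ if that test stops at $\nu_m$. Then
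\begin{equation}
\label{eq:source}
0\le s(t)-t\le m_1,\qquad z_{m_1}\le\zeta(t)\le z_{m_0},\qquad p(s(t))\ge(1+h)\big(1+\zeta(t)/\rho\big).
\end{equation}

\emph{Step 2: power $1+\zeta(t)$ would have sufficed.}
Let $x(t)\ge1+\zeta(t)$ be any power sequence. In a test that stops at $\nu_m$, its positive deficits add up to at most
\[
\kappa c\sum_{i\ge m}\Big[\frac{\sigma}{i+1}-\frac1m\Big]_+
\le\kappa c\int_m^{\sigma m}\Big(\frac\sigma y-\frac1m\Big)dy=\kappa c\psi=B .
\]
Its deficit in every reset slot is at most $-B$. Hence $\sum_{t\in\cI}f(x(t),\nu(t))\le B$ for every interval $\cI$.

\emph{Step 3: relaying the excursions.}
Let $p_i^{\ast}=(1+h)^i$, and let $r\ge1$ be the least integer with $p_r^{\ast}\ge1+z_{m_0}$. By the choice of $m_0$, we have $p_r^{\ast}\le P_1$. We build a network with layers $i=0,\dots,r$. Layer $i$ consists of connections $(i,n)$, $0\le n\le im_1$, each with reference power $p_i^{\ast}$. Connection $(i,n)$ is switched on $n$ slots before $(0,0)$.

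The direct channels are as follows. In its own $t$-th slot, a connection in a layer $i\ge1$ has the direct channel that corresponds to need $\nu(t)$. Connection $(0,0)$ always has the one that corresponds to need $1+z_{m_1}$.

Layer $r$ has unit noise and no interference. For $i<r$, connection $(i,n)$ hears a single interferer in its $t$-th slot, namely $(i+1,\,n+s(t)-t)$. This interferer exists by \eqref{eq:source}, and is then in its own $s(t)$-th slot. With $\Gamma=p(s(t))/p_{i+1}^{\ast}$, we set
\[
\text{noise power}=\frac{1-\rho}{\Phi(\Gamma)},
\qquad
\text{cross power gain}=\frac{\rho}{p_{i+1}^{\ast}\,\Phi(\Gamma)} .
\]
If the interferer transmits $p(s(t))$, noise and interference add up to exactly $1$. By downward induction on $i$, every connection in a layer $i\ge1$ has the same observations as the isolated link, and hence transmits $p(t)$ in its $t$-th slot. Connection $(0,0)$ has the constant need $1+z_{m_1}$.

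We now check that the powers $p_i^{\ast}$ form a reference allocation. Let $i<r$. If the interferer uses power at most $p_{i+1}^{\ast}$, the interference is at most $\rho/\Phi(\Gamma)$, so (A2) holds. Interference plus noise is then at most $1/\Phi(\Gamma)$. So the power $p_i^{\ast}$ earns at least the rate that the power
\[
x(t)=p_i^{\ast}\,\Phi(\Gamma)\ge1-\rho+\frac{\rho\,p(s(t))}{1+h}\ge1+\zeta(t)
\]
earns when $\bW=\bI$; here we used \eqref{eq:source}. In layer $r$, the same holds with $x(t)=p_r^{\ast}\ge1+\zeta(t)$. Step 2 gives (A1) for all layers $i\ge1$. For $(0,0)$, we have $x(t)\ge1+z_{m_1}$, so no deficit is positive and (A1) holds as well.

Finally, connection $(0,0)$ keeps its backlog at most $D$ under the constant need $1+z_{m_1}$. By the first bound in \eqref{eq:fbounds}, its long-run average power is at least $1+z_{m_1}>(1+\eps)p_0^{\ast}$. This contradicts \eqref{eq:goal}.
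\end{IEEEproof}

\subsection{Necessity of excursions and of the robust benchmark}
\label{app:necessary}

We keep the normalization and the constants $a,\gamma,\kappa$ of Appendix~\ref{app:lower}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:necessary}]
(a) Let $P=\min\{P_1,2\}$, $s=4\eps$ and $c=\kappa s^2/B$. Take $\eps$ so small that $s\le1$ and $\kappa s\le B/2$. For $0\le i\le(P-1)/c$, give an isolated link the need $y_i+s$ in slot $i$, where $y_i=1+ic$.

If all needs after slot $i$ were equal to $1$, then $y_i$ would be a reference power. Indeed, by \eqref{eq:fbounds}, its positive deficits would add up to at most
\[
\kappa\sum\nolimits_{l\ge0}[s-lc]_+\le\kappa s+\frac{\kappa s^2}{2c}\le B .
\]
Since the policy is causal, its power in slot $i$ is at most $(1+\eps)y_i\le y_i+2\eps$. Its deficit in each slot is then at least $2\kappa\eps/3$. There are at least $(P-1)/c$ slots, so $D\ge(P-1)B/(24\eps)$.

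(b) Choose two transmit coordinates and call them $1$ and $2$. A \emph{source} is a link with unit noise and no incoming interference, whose static channel has nonzero columns only at these coordinates, each of squared norm $\gamma$. Unit power on either coordinate meets its demand. Under any profile, its rate is at most $2\gamma(Q_{11}+Q_{22})$.

Assume that all backlogs stay at most $D$, and fix an integer $\ell>2D/a$. Every link then has rate at least $a/2$ in some slot of any $\ell$ consecutive slots. In such a slot, a source has $Q_{kk}\ge a/(8\gamma)$ for some $k\in\{1,2\}$. All sources play the same sequence in their own time.

For $k=1,2$, create a \emph{victim}, which is a scalar link with unit noise and power gain $\gamma$ on the subcarrier of coordinate $k$. Both victims start together. Give each victim its own $2\ell$ sources, switched on $0,1,\dots,2\ell-1$ slots earlier. Victim $k$ hears only coordinate $k$ of its own sources, with power gain $g$. If these sources put unit power on their other coordinate and the victims use unit power, all demands are met without interference.

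Now run the policy, and take any block of $\ell$ slots of the victims' time. The next block contains an index $s$ such that a source in its own slot $s$ has $Q_{kk}\ge a/(8\gamma)$ for some $k$. In every slot of the first block, one source of victim $k$ is in its own slot $s$. That victim therefore faces interference at least $ga/(8\gamma)$ throughout the block. It must still reach rate $a/2$ once, which costs power at least $ga^2/(16\gamma^2)$. So one of the victims has long-run power at least $ga^2/(32\gamma^2\ell)$, and this exceeds $A$ when $g$ is large.
\end{IEEEproof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{FM93}
G.~J. Foschini and Z.~Miljanic, ``A simple distributed autonomous power control algorithm and its convergence,'' \emph{IEEE Trans. Veh. Technol.}, vol.~42, no.~4, 1993.

\bibitem{Yat95}
R.~D. Yates, ``A framework for uplink power control in cellular radio systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~13, no.~7, 1995.

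\bibitem{FJC12}
H.~R. Feyzmahdavian, M.~Johansson, and T.~Charalambous, ``Contractive interference functions and rates of convergence of distributed power control laws,'' \emph{IEEE Trans. Wireless Commun.}, 2012, arXiv:1201.3740.

\bibitem{DHK12}
J.~Dams, M.~Hoefer, and T.~Kesselheim, ``Convergence time of power-control dynamics,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~30, no.~11, 2012.

\bibitem{HBGG03}
T.~Holliday, N.~Bambos, P.~Glynn, and A.~Goldsmith, ``Distributed power control for time varying wireless networks: Optimality and convergence,'' in \emph{Proc. Allerton Conf.}, 2003.

\bibitem{ZMM21}
Z.~Zhou, P.~Mertikopoulos, A.~L. Moustakas, N.~Bambos, and P.~W. Glynn, ``Robust power management via learning and game design,'' \emph{Oper. Res.}, vol.~69, no.~1, 2021.

\bibitem{SMT15}
I.~Stiakogiannakis, P.~Mertikopoulos, and C.~Touati, ``Adaptive power allocation and control in time-varying multi-carrier MIMO networks,'' arXiv:1503.02155, 2015.

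\bibitem{MTY09}
S.~Mannor, J.~N. Tsitsiklis, and J.~Y. Yu, ``Online learning with sample path constraints,'' \emph{J. Mach. Learn. Res.}, vol.~10, 2009.

\bibitem{LDP19}
N.~Liakopoulos, A.~Destounis, G.~Paschos, T.~Spyropoulos, and P.~Mertikopoulos, ``Cautious regret minimization: Online optimization with long-term budget constraints,'' in \emph{Proc. ICML}, 2019.

\bibitem{SV24}
A.~Sinha and R.~Vaze, ``Optimal algorithms for online convex optimization with adversarial constraints,'' in \emph{Proc. NeurIPS}, 2024.

\bibitem{AZ05}
M.~Andrews and L.~Zhang, ``Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data,'' \emph{J. ACM}, vol.~52, no.~5, 2005.

\bibitem{Nee10}
M.~J. Neely, ``Universal scheduling for networks with arbitrary traffic, channels, and mobility,'' in \emph{Proc. IEEE CDC}, 2010.

\bibitem{BG02}
R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.

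\bibitem{YN17}
H.~Yu and M.~J. Neely, ``Dynamic transmit covariance design in MIMO fading systems with unknown channel distributions and inaccurate channel state information,'' \emph{IEEE Trans. Wireless Commun.}, 2017, arXiv:1512.08419.

\bibitem{Cru91}
R.~L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~1, 1991.

\bibitem{TRW05}
K.~Tsuda, G.~R\"atsch, and M.~K. Warmuth, ``Matrix exponentiated gradient updates for on-line learning and Bregman projection,'' \emph{J. Mach. Learn. Res.}, vol.~6, 2005.

\bibitem{Lit88}
N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Mach. Learn.}, vol.~2, 1988.

\bibitem{CK06}
M.~Chrobak and C.~Kenyon-Mathieu, ``Competitiveness via doubling,'' \emph{ACM SIGACT News}, vol.~37, no.~4, 2006.

\end{thebibliography}

\end{document}
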